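# A Lyapunov function for each neuron: Hebbian/anti-Hebbian learning without weight symmetry or shared learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons in a biological circuit differ in when, how fast and by what rule they modify their synapses. Existing global stability results for the Hebbian/anti-Hebbian network of Pehlevan et al. assume that all neurons learn alike and that the recurrent weights are symmetric. Here, each linear neuron has its own increasing Hebbian nonlinearity and its own time-varying learning rate, which it applies to both its feedforward and its recurrent synapses. We show that, on the invariant manifold of orthonormal filters, each neuron has a Lyapunov function that depends only on its incoming synapses. Consequently, if every neuron learns sufficiently often and the inverse of the recurrent matrix stays bounded, the continuum limit converges to its set of equilibria. For linear rules or Gaussian inputs, and given an eigengap, such solutions converge exponentially to the principal subspace, apart from a null set of initializations.

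We verify the boundedness condition, and stability of the fast neural dynamics, on explicit open sets of initializations. These cover two neurons with rates bounded away from zero, and any number of neurons whose inputs carry enough white noise. An example with three neurons shows that neural stability is not automatic. Finally, equal feedforward and recurrent timescales are essential: for every other ratio, neuron-specific rates can make a principal subspace equilibrium linearly unstable.

## 1 Introduction

A neural circuit has no central authority that sets the learning rules and learning rates of its cells. A theory of how local plasticity produces stable computations should therefore explain why the cells need not be coordinated.

Oja [2] showed that a single neuron with a local Hebbian rule learns the top principal component of its inputs. Multi-channel extensions add anti-Hebbian recurrent synapses, which are either all-to-all [3, 5] or arranged in a prescribed hierarchy [4]. Pehlevan et al. [5, 6] derived an all-to-all network for principal subspace analysis (PSA) from a minimax problem and analyzed its local stability. Centorrino et al. [7] studied its global dynamics under a separation of timescales. Lipshutz and Lipshutz [1] treated the case that the feedforward weights $W$ and the recurrent weights $M$ evolve at the same timescale. Their key observation is that $WW^\top-M^2$ then decays exponentially.

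These analyses give all neurons the same linear rule and the same rate, so $M$ is symmetric (in [5], after rescaling its rows). When neurons learn at different rates or by different rules, symmetry is lost. The dynamics are then no longer the gradient descent-ascent flow of the minimax problem, and Lyapunov functions for such flows [8] do not apply. Related networks with nonlinear rules [9] or asynchronous updates [10] have been simulated. We know of no global convergence result for an all-to-all network of heterogeneous learners.

In this work, we read the equal timescale assumption of [1] as a property of each cell: a neuron applies one rule, at one rate, to all of its incoming synapses. Our results for the associated ordinary differential equation (ODE) are as follows.

- If every neuron learns sufficiently often, then every solution along which $M^{-1}$ is bounded converges to the set of equilibria (Theorem 1).
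- For linear rules or Gaussian inputs with an eigengap, these solutions perform PSA, except for a null set of initializations (Theorem 2).
- In four settings, boundedness of $M^{-1}$ and stability of the neural dynamics can be proved rather than assumed (Theorem 3).
- Equal feedforward and recurrent timescales are the only choice for which all principal subspace equilibria are linearly stable for all inputs and all constant neuron-specific rates (Theorem 4).

Our starting point, Lemma 3, extends the identity of [1]. The main new ingredient is Lemma 4, which gives $k$ neurons $k$ separate Lyapunov functions. These functions involve convex conjugates, as do Hopfield's energy [11], Toland's duality [12] and the correlation game [13]. In those works, a single objective describes the whole system.

## 2 Heterogeneous Hebbian/anti-Hebbian network model

The network has $k$ neurons and $n>k$ inputs. The input $x$ has mean zero and covariance matrix $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. The weights $Z=(W,M)$ belong to
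$$\mathcal D:=\{(W,M)\in\mathbb R^{k\times n}\times\mathbb R^{k\times k}:\det M\ne0\}.$$
The fast neural dynamics $\dot y=Wx-My$ have the equilibrium $y=Fx$, where $F:=M^{-1}W$. They converge to it when $M$ is *positive stable*, meaning that its eigenvalues have positive real parts.

We write $w_i$, $m_i$ and $f_i$ for the $i$th rows of $W$, $M$ and $F$, viewed as column vectors. The $f_i$ are the neural filters. We let $C:=FAF^\top$, and we use $e_i$ for the standard basis vectors, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

After the $t$th input, neuron $i$ updates its incoming synapses by
$$w_i\leftarrow w_i+\eta_{i,t}\big(\psi_i(y_i)\,x-w_i\big),\qquad m_i\leftarrow m_i+\eta_{i,t}\big(\psi_i(y_i)\,y-m_i\big).\tag{1}$$
We assume throughout that each $\psi_i$ is continuously differentiable with $0<a\le\psi_i'\le b<\infty$. The choice $\psi_i(y)=y$ for all $i$ is the *linear rule*.

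Define
$$\Phi_i(f):=\mathbb E\int_0^{f^\top x}\psi_i(u)\,du,\qquad g_i(f):=\nabla\Phi_i(f)=\mathbb E[\psi_i(f^\top x)\,x].$$
Then $g_i(0)=0$ and $\mu I\preceq\nabla^2\Phi_i\preceq\nu I$, where $\mu:=a\lambda_n$ and $\nu:=b\lambda_1$. Let $G(F)$ be the matrix with rows $g_i(f_i)$. The continuum limit of (1) is
$$\dot W=\Gamma\,\big(G(F)-W\big),\qquad \dot M=\Gamma\,\big(G(F)F^\top-M\big),\tag{2}$$
where $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ contains the learning rates. The equal timescale ODE of [1] is the case of the linear rule, $\Gamma=2I$ and symmetric positive definite $M$.

**Learning rates.** The rates $\gamma_i(t,Z)\ge0$ may depend measurably on time and may depend on the weights. We call them *admissible* if, for every bounded set $\mathcal B\subset\mathbb R^{k\times n}\times\mathbb R^{k\times k}$, there is $L\ge1$ such that, for all $i$ and $t$, the function $\gamma_i(t,\cdot)$ is bounded by $L$ and $L$-Lipschitz on $\mathcal B$, and
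$$\int_t^{t+L}\inf_{Z\in\mathcal B}\gamma_i(s,Z)\,ds\ge1.\tag{3}$$
Admissible rates are *uninterrupted* if $L$ can be chosen so that also $\gamma_i\ge1/L$ on $\mathcal B$. Arbitrary positive constants are uninterrupted. A periodic schedule in which the neurons take turns learning is admissible.

For admissible rates, each initial condition $(W_0,M_0)\in\mathcal D$ determines a unique absolutely continuous solution on a maximal interval $[0,T_{\max})$. If $T_{\max}<\infty$, the solution eventually leaves every compact subset of $\mathcal D$. We call a solution *regular* if $M(t)^{-1}$ is bounded on $[0,T_{\max})$.

**Spectral rules.** We call the rules *spectral* if $g_i(f)=\kappa_i(f)Af$ for scalar functions $\kappa_i$. For $f\ne0$, we then have $\kappa_i(f)=f^\top g_i(f)/f^\top Af\in[a,b]$, and we set $\kappa_i(0)=a$. The linear rule is spectral for every input distribution. If the inputs are Gaussian, all rules are spectral, because Gaussian integration by parts gives $g_i(f)=\mathbb E[\psi_i'(f^\top x)]Af$.

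## 3 Global stability of the synaptic dynamics

The set of equilibria does not depend on the rates:
$$\mathcal E:=\{(W,M)\in\mathcal D:\ W=G(F),\ M=G(F)F^\top\}.$$
When $\lambda_k>\lambda_{k+1}$, let $\mathcal E_0$ be the set of equilibria whose filters form an orthonormal basis of the principal subspace of $A$.

**Theorem 1.** *Suppose the rates are admissible. Every regular solution of (2) exists for all $t\ge0$, is bounded, and converges to the set $\mathcal E$. Moreover, $F(t)F(t)^\top\to I$ exponentially.*

For spectral rules, we can identify the limit.

**Theorem 2.** *Suppose the rates are admissible, the rules are spectral and $\lambda_k>\lambda_{k+1}$.*

1. *Every regular solution converges exponentially to a point of $\mathcal E$. There is a set $\mathcal Z$ of Lebesgue measure zero, which may depend on the rates, such that this point lies in $\mathcal E_0$ whenever $(W_0,M_0)\notin\mathcal Z$.*
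2. *If the rates are uninterrupted and $W_0W_0^\top\succeq M_0M_0^\top$, then the solution is regular unless $\det M(t)\to0$ in finite time.*

The ODE describes the network as long as the neural activities settle. The next theorem gives conditions under which they always do. Let $\sigma(M)$ denote the smallest eigenvalue of $(M+M^\top)/2$.

**Theorem 3.** *Under the standing assumptions of Theorem 2, in each of the following cases the solution is regular and $M(t)$ is positive stable for all $t\ge0$. Hence almost every initial condition of the stated kind leads to $\mathcal E_0$.*

**(a) Two neurons.** *$k=2$, the rates are uninterrupted, $W_0W_0^\top\succ M_0M_0^\top$, and $M_0$ has positive diagonal entries and positive determinant.*

**(b) Noisy inputs.** *For some $m>0$,*
$$\frac{\lambda_1-\lambda_n}{\lambda_1+\lambda_n}\le\frac1{4\sqrt k},\qquad \|M_0-mI\|\le\frac m{4\sqrt k},\qquad\|W_0W_0^\top-M_0M_0^\top\|\le\frac{m^2}{32\sqrt k}.$$

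**(c) A common signal near instability.** *The rule is linear, $0<\epsilon<\lambda_n$, and*
$$\gamma_i=\gamma_i^0(t)+\beta\max\{0,\epsilon-\sigma(M)\},$$
*where the $\gamma_i^0$ are admissible. The initial condition lies in a given bounded set, with $W_0W_0^\top\succeq M_0M_0^\top$ and $\sigma(M_0)>\epsilon/2$. The constant $\beta$ is sufficiently large for these data. In this case, the common term vanishes after a finite time.*

**(d) Warm start.** *The rule is linear and $(W_0,M_0)$ lies in a sufficiently small neighborhood of $\mathcal E_0$, which does not depend on the rates.*

Any input can be made to satisfy the first condition in (b) by adding independent Gaussian noise of variance $2\sqrt k\,\lambda_1$ to each channel. This leaves the principal subspace unchanged.

One special case is a network in which every neuron runs Oja's rule on all of its synapses:
$$\dot w_i=\eta_i(t)\,\mathbb E[y_i(x-y_iw_i)],\qquad \dot m_i=\eta_i(t)\,\mathbb E[y_i(y-y_im_i)],\qquad M_{ii}=1.\tag{4}$$
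The rule in [5] has this form, but there each $\eta_i$ is prescribed by the neuron's cumulative activity.

**Corollary 1.** *Suppose $\lambda_k>\lambda_{k+1}$ and the $\eta_i(t)$ are measurable and bounded between positive constants. For almost every initial condition of (4) with $W_0W_0^\top\succ M_0M_0^\top$, either $\det M(t)\to0$ in finite time, or the filters converge exponentially to an orthonormal basis of the principal subspace. If $k=2$ and $\det M_0>0$, the first alternative does not occur.*

Finally, we ask whether a neuron has to treat its two kinds of synapses alike. Following [1, 6], introduce a timescale ratio $\tau>0$:
$$\dot W=\Gamma(FA-W),\qquad 2\tau\dot M=\Gamma(FAF^\top-M).\tag{5}$$
An equilibrium is *linearly stable* if no eigenvalue of the Jacobian has positive real part. For a common rate and symmetric $M$, all points of $\mathcal E_0$ are linearly stable whenever $\tau\le\frac12$ [6]. With neuron-specific rates, this interval shrinks to a point.

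**Theorem 4.** *Consider (5) with constant positive rates and $\lambda_k>\lambda_{k+1}$. If $\tau=\frac12$, every point of $\mathcal E_0$ is linearly stable. For every $\tau\ne\frac12$, there are $A$ and $\Gamma$, with $k=3$ and $n=4$, for which some point of $\mathcal E_0$ is linearly unstable.*

Section 4 analyzes the equilibria. Section 5 proves Theorems 1 and 2 and Corollary 1, and section 6 proves Theorem 3. Section 7 treats the online algorithm, and section 8 proves Theorem 4. Three technical lemmas are proved in the appendices. Below, $c$ and $c'$ denote positive constants that may change from line to line.

## 4 Local stability of equilibrium points

In this section, the rates are admissible, the rules are spectral and $\lambda_k>\lambda_{k+1}$. We write $K:=\operatorname{diag}(\kappa_i(f_i))$, so that $G(F)=KFA$.

### 4.1 Characterization of equilibrium points

**Lemma 1.** *A pair $(W,M)\in\mathcal D$ belongs to $\mathcal E$ if and only if $FF^\top=I$, $FA=CF$ and $M=KC$.*

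*Proof.* At an equilibrium, $M=WF^\top=MFF^\top$, so $FF^\top=I$. Also $M=KC$ and $KFA=W=MF=KCF$. The converse follows by substitution. ∎

Thus the filters at an equilibrium are an orthonormal basis of an eigen-subspace of $A$. On $\mathcal E$, the function $\operatorname{Tr}C$ takes finitely many values. It equals $\Lambda:=\lambda_1+\dots+\lambda_k$ exactly on $\mathcal E_0$. In particular, both $\mathcal E_0$ and $\mathcal E\setminus\mathcal E_0$ are compact.

### 4.2 Linear stability analysis

In the coordinates $(F,M)$, the ODE (2) reads
$$\dot F=M^{-1}\Gamma G(F)(I-F^\top F),\qquad\dot M=\Gamma\big(G(F)F^\top-M\big).\tag{6}$$
Fix $Z_*\in\mathcal E$, and evaluate $F$, $C$ and $\Gamma=\Gamma(t,Z_*)$ there. Since $M_*^{-1}\Gamma K=C^{-1}\Gamma$, the linearization of (6) is
$$\delta\dot F=C^{-1}\Gamma\big[\delta F\,A(I-F^\top F)-CF\,\delta F^\top F-C\,\delta F\big],\qquad\delta\dot M=\Gamma\big(\ell(\delta F)-\delta M\big),$$
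where $\ell$ is a fixed linear map.

Let $v_1,\dots,v_{n-k}$ be orthonormal eigenvectors of $A$ orthogonal to the filters, with eigenvalues $\omega_j$. Set
$$\varphi_j:=\delta F\,v_j,\qquad p_j:=(\omega_jI-C)\varphi_j,\qquad X:=\delta F\,F^\top,\qquad\Delta:=C(X+X^\top)C.$$
The $\varphi_j$ and $X$ determine $\delta F$, and
$$\dot\varphi_j=C^{-1}\Gamma p_j,\qquad\dot X=-C^{-1}\Gamma\Delta C^{-1},\qquad\dot\Delta=-\Gamma\Delta-\Delta\Gamma.\tag{7}$$
The entries of $\Delta$ do not increase in absolute value, so $X$ grows at most linearly. Each row of $\delta M$ is a weighted average of its initial value and past values of the same row of $\ell(\delta F)$. Finally, whatever the rates,
$$q:=\sum_j\varphi_j^\top C(\omega_jI-C)\varphi_j\qquad\text{satisfies}\qquad\dot q=2\sum_jp_j^\top\Gamma p_j\ge0.\tag{8}$$

If $Z_*\in\mathcal E_0$, then $q$ is negative definite in $(\varphi_j)$, so the $\varphi_j$ are bounded. Hence all solutions of the linearization grow at most linearly. This proves the first assertion of Theorem 4.

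If $Z_*\notin\mathcal E_0$, then some $\omega_j$ exceeds an eigenvalue of $C$, so $q$ takes positive values. In appendix A, we deduce the following lemma.

**Lemma 2.** *Each $Z_*\in\mathcal E\setminus\mathcal E_0$ has a neighborhood $\mathcal B$ with the following property. For every $t_0\ge0$, the states at time $t_0$ whose solutions stay in $\mathcal B$ for all $t\ge t_0$ form a set of Lebesgue measure zero.*

## 5 Global convergence analysis

The rates are admissible throughout this section. The rules are arbitrary in sections 5.1–5.3.

### 5.1 Asymptotic orthonormality of the neural filters

Define $D:=WW^\top-MM^\top$. Since $W=MF$,
$$M^{-1}D=FW^\top-M^\top,\qquad M^{-1}DM^{-\top}=FF^\top-I.\tag{9}$$
Thus $\mathcal O:=\{Z\in\mathcal D:D=0\}$ is the manifold of orthonormal filters. Along a solution, let $\theta_i(t):=\int_0^t\gamma_i(s,Z(s))\,ds$.

**Lemma 3.** *Every solution satisfies $D_{ij}(t)=e^{-\theta_i(t)-\theta_j(t)}D_{ij}(0)$.*

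*Proof.* By (2),
$$\dot WW^\top-\dot MM^\top=\Gamma G(F)(W-MF)^\top-\Gamma D=-\Gamma D.$$
Adding the transpose gives $\dot D=-\Gamma D-D\Gamma$. ∎

### 5.2 A Lyapunov function for each neuron

Let $\Phi_i^*(w):=\sup_f\{w^\top f-\Phi_i(f)\}$. By the bounds on $\nabla^2\Phi_i$, this function is finite and differentiable, with $\nabla\Phi_i^*=g_i^{-1}$. Define
$$V_i:=\Phi_i^*(w_i)-M_{ii},\qquad V:=V_1+\dots+V_k.$$
For the linear rule, $V_i=\frac12w_i^\top A^{-1}w_i-M_{ii}$. Also let
$$h_i:=g_i^{-1}(w_i),\qquad r_i:=g_i(f_i)-w_i=g_i(f_i)-g_i(h_i),$$
and let $R$ be the matrix with rows $r_i$. By (9), a point of $\mathcal D$ is an equilibrium if and only if $R=0$ and $D=0$.

**Lemma 4.** *Along every solution,*
$$\dot V_i=-\gamma_i\big[(f_i-h_i)^\top r_i+(M^{-1}D)_{ii}\big],\tag{10}$$
*where*
$$(f_i-h_i)^\top r_i\ge\mu|f_i-h_i|^2\ge\mu\nu^{-2}|r_i|^2.$$
*In particular, every $V_i$ is nonincreasing on $\mathcal O$.*

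*Proof.* We have $\dot w_i=\gamma_ir_i$ and $\dot M_{ii}=\gamma_i(f_i^\top r_i+f_i^\top w_i-M_{ii})$. By (9), $f_i^\top w_i-M_{ii}=(M^{-1}D)_{ii}$. Since $\dot V_i=h_i^\top\dot w_i-\dot M_{ii}$, equation (10) follows. The inequalities hold because $g_i$ is $\mu$-strongly monotone and $\nu$-Lipschitz. ∎

When another neuron learns, it changes the filter $f_i$, but it cannot change $V_i$. When neuron $i$ learns, orthonormality ensures that $V_i$ does not increase, wherever the other neurons have moved $f_i$.

The functions $V_i$ also control the size of the weights. Indeed, $\Phi_i^*(w)\ge2|w|-\max_{|f|\le2}\Phi_i(f)$, and $|m_i|^2=|w_i|^2-D_{ii}$. Therefore, by Lemma 3,
$$|m_i|\le|w_i|+|D_{ii}(0)|^{1/2},\qquad|w_i|\le V_i+c_0,\tag{11}$$
where $c_0$ depends only on the $\Phi_i$ and on a bound for $D(0)$.

### 5.3 Proof of Theorem 1

Suppose $M^{-1}$ is bounded. By Lemma 3, $|(M^{-1}D)_{ii}|\le ce^{-\theta_i}$. Hence, by Lemma 4,
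$$\frac d{dt}\big(V_i+ce^{-\theta_i}\big)\le-\mu\nu^{-2}\gamma_i|r_i|^2.\tag{12}$$
By (11), the solution stays in a compact subset of $\mathcal D$, so $T_{\max}=\infty$. Let $L$ be the admissibility constant for this set. By (3), $\theta_i(t)\ge t/L-1$, so $\|D(t)\|\le ce^{-t/L}$. Together with (9), this gives exponential convergence of $FF^\top$ to $I$.

By (11) and (12), $V(t)$ has a finite limit $V_\infty$, and
$$\mathcal I(t):=\sum_i\int_t^\infty\gamma_i|r_i|^2\,ds\le c\big(|V(t)-V_\infty|+e^{-t/L}\big).\tag{13}$$
The rows of (2) are $\dot w_i=\gamma_ir_i$ and $\dot m_i=\gamma_i(Fr_i+M^{-1}De_i)$. By the Cauchy–Schwarz inequality, for $s\in[t,t+L]$,
$$\|Z(s)-Z(t)\|^2\le c\big(\mathcal I(t)-\mathcal I(t+L)+e^{-t/L}\big).$$
By (3), for each $i$ there is $s\in[t,t+L]$ with $|r_i(s)|^2\le\mathcal I(t)-\mathcal I(t+L)$. Since $r_i$ is a Lipschitz function of $Z$ on compact subsets of $\mathcal D$,
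$$\|R(t)\|^2\le c\big(\mathcal I(t)-\mathcal I(t+L)+e^{-t/L}\big).\tag{14}$$
The right side tends to zero. Thus every limit point of the solution has $R=0$ and $D=0$, and so belongs to $\mathcal E$. ∎

### 5.4 Proofs of Theorem 2 and Corollary 1

We need two more lemmas, which are proved in appendices B and C.

**Lemma 5.** *For spectral rules, every regular solution converges exponentially to a point of $\mathcal E$.*

**Lemma 6.** *Suppose $D(0)\succeq0$. Then the solution is bounded on $[0,T_{\max})$. The bound does not depend on the rates and is uniform over bounded sets of initial conditions. If, in addition, the rules are spectral, the rates are uninterrupted and $T_{\max}=\infty$, then the solution is regular.*

*Proof of Theorem 2.* Cover $\mathcal E\setminus\mathcal E_0$ by the interiors of finitely many neighborhoods from Lemma 2. Let $\mathcal Z$ be the set of initial conditions whose solutions stay in one of these neighborhoods from some integer time $t_0$ onward. The map from the state at time $t_0$ back to the initial condition is locally Lipschitz, so it preserves null sets. Hence $\mathcal Z$ is null, and part 1 follows from Lemma 5.

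Part 2 follows from Lemma 6, because a bounded solution with $T_{\max}<\infty$ must satisfy $\det M(t)\to0$. ∎

*Proof of Corollary 1.* Multiply row $i$ of the initial condition by any $s_i\in(1,2)$. This preserves the condition $D(0)\succ0$. From the resulting point, solve (2) with the linear rule and the uninterrupted rates
$$\gamma_i=\eta_i(t)\max\{M_{ii},\min(1,\lambda_n)\}.$$
By Lemma 3 and (9), $FF^\top\succeq I$, so $C_{ii}\ge\lambda_n$. Since $\dot M_{ii}=\gamma_i(C_{ii}-M_{ii})$, we have $M_{ii}\ge\min(1,\lambda_n)$ at all times. Thus $\gamma_i=\eta_iM_{ii}$.

Dividing row $i$ of $(W,M)$ by $M_{ii}$ leaves $F$ unchanged, and
$$\frac d{dt}\frac{w_i}{M_{ii}}=\eta_i\Big(Af_i-C_{ii}\frac{w_i}{M_{ii}}\Big),\qquad\frac d{dt}\frac{m_i}{M_{ii}}=\eta_i\Big(Ce_i-C_{ii}\frac{m_i}{M_{ii}}\Big).$$
So, for every choice of $(s_i)$, the normalized rows are the given solution of (4). By Fubini's theorem, there is a choice of $(s_i)$ for which the corresponding section of $\mathcal Z$ is null. The claims now follow from Theorem 2 and Theorem 3(a). ∎

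## 6 Stability of the neural dynamics

### 6.1 Proof of Theorem 3

**Case (a).** Since $\dot M_{ii}\ge-\gamma_iM_{ii}$, the diagonal of $M$ stays positive. So does $\det M$, because it does not vanish on $[0,T_{\max})$. A $2\times2$ matrix with these properties is positive stable. By Lemma 6, it remains to show that $T_{\max}=\infty$.

Suppose not. The weights are bounded by Lemma 6, so the rates are bounded and $\det M\to0$. Also $M_{ii}\ge c$ and $D\succeq cI$ on $[0,T_{\max})$. Let $J$ be the adjugate of $M$. Then
$$\frac d{dt}\det M=\sum_i\gamma_i\kappa_i(CJ)_{ii}-(\operatorname{Tr}\Gamma)\det M,\qquad CJ=\frac{JWAW^\top J^\top J}{(\det M)^2}.$$
At any limit point as $t\to T_{\max}$, we have $J=uv^\top$ with $v^\top M=0$ and $u_iv_i=J_{ii}>0$. Moreover, $|W^\top v|^2=v^\top Dv>0$. At such a point, the numerator
$$JWAW^\top J^\top J=(v^\top WAW^\top v)\,|u|^2\,uv^\top$$
has positive diagonal entries. By compactness, $(CJ)_{ii}>0$ for $t$ near $T_{\max}$. Then $\frac d{dt}\det M\ge-c\det M$, which contradicts $\det M\to0$.

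**Case (b).** Let $\bar\lambda:=(\lambda_1+\lambda_n)/2$, and let $s_i$ solve $\dot s_i=\gamma_i(\bar\lambda\kappa_i-s_i)$ with $s_i(0)=m$. Then $s_i\ge\min(m,a\bar\lambda)$ and $s_i\ge me^{-\theta_i}$. The rows of $N:=\operatorname{diag}(s_i)^{-1}M$ satisfy
$$\dot n_i=\frac{\gamma_i\bar\lambda\kappa_i}{s_i}\big(Ce_i/\bar\lambda-n_i\big).$$
Thus $n_i(t)$ is a weighted average of $n_i(0)$ and past values of $Ce_i/\bar\lambda$.

Suppose $\|C/\bar\lambda-I\|\le1/(2\sqrt k)$ on $[0,t)$, which holds vacuously for $t=0$. Then $|n_i(t)-e_i|\le1/(2\sqrt k)$ for each $i$, so $\|N(t)-I\|\le\frac12$. By (9) and Lemma 3, at time $t$,
$$\|FF^\top-I\|\le\frac{\|N^{-1}\|^2\,\|D(0)\|}{m^2}\le\frac1{8\sqrt k}.$$
It follows that
$$\|C/\bar\lambda-I\|\le\|FF^\top-I\|+\|F\|^2\,\|A/\bar\lambda-I\|\le\frac{13}{32\sqrt k}<\frac1{2\sqrt k}.$$
By continuity, these bounds hold on all of $[0,T_{\max})$. Hence $\|M^{-1}\|\le2/\min(m,a\bar\lambda)$. Also $N+N^\top\succeq I$, so $\sum_iy_i^2/s_i$ is a strict Lyapunov function for $\dot y=-My$. Thus $M$ is positive stable.

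**Case (c).** By Lemma 6, the weights are bounded independently of $\beta$. Since $D\succeq0$, we have $C\succeq\lambda_nI$. Whenever $\epsilon/4\le\sigma(M)\le\epsilon/2$, we have $\|M^{-1}\|\le4/\epsilon$, so $\|C-M\|$ is bounded independently of $\beta$.

The function $\sigma(M(t))$ is absolutely continuous. At almost every such time, with $u$ a unit vector minimizing $u^\top Mu$,
$$\frac d{dt}\sigma(M)=u^\top\Gamma(C-M)u\ge\frac{\beta\epsilon}2\Big(\lambda_n-\frac\epsilon2\Big)-c.$$
This is positive for large $\beta$. Hence $\sigma(M)\ge\epsilon/2$ at all times, which gives regularity and positive stability. By Theorem 1 and Lemma 1, $\liminf_{t\to\infty}\sigma(M(t))\ge\lambda_n>\epsilon$. So the common term eventually vanishes.

**Case (d).** For the linear rule, $R=FA-W$, and (9) gives
$$V=\tfrac12\operatorname{Tr}(RA^{-1}R^\top)-\tfrac12\operatorname{Tr}C+\operatorname{Tr}(M^{-1}D).\tag{15}$$
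Choose a compact neighborhood $\mathcal N$ of $\mathcal E_0$ on which $\sigma(M)>0$ and which contains no other equilibria. Let $|D|_1:=\sum_{ij}|D_{ij}|$, and define
$$U:=V+\tfrac12\Lambda+B|D|_1.$$
Since $F$ has rank at most $k$, we have $\operatorname{Tr}C\le\Lambda\|FF^\top\|\le\Lambda+c|D|_1$ on $\mathcal N$. We can therefore choose $B\ge1+\max_{\mathcal N}\|M^{-1}\|$ so large that
$$U\ge\tfrac12\operatorname{Tr}(RA^{-1}R^\top)+|D|_1\quad\text{on }\mathcal N.$$
Thus $U$ is nonnegative on $\mathcal N$ and vanishes there exactly on $\mathcal E_0$. By Lemmas 3 and 4, $U$ is nonincreasing in $\mathcal N$ for all rates. A solution that starts in $\mathcal N$ with $U<\min_{\partial\mathcal N}U$ never leaves $\mathcal N$. ∎

### 6.2 Loss of neural stability with three neurons

Some restriction is needed in Theorem 3. Take the linear rule, $k=3$, $n=4$, and
$$M_0=\begin{pmatrix}2&1&1\\1&1&0\\1&0&2\end{pmatrix},\qquad z=\begin{pmatrix}1\\-5\\11\end{pmatrix},\qquad C=zz^\top+\operatorname{diag}(0,1,1).$$
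Both matrices are symmetric positive definite. Let $A=\operatorname{diag}(C,\lambda_4)$ with $\lambda_4>0$ small, and let $W_0=(M_0\ \ 0)$. While $M$ is invertible, the solution has $F=(I\ \ 0)$ and $\dot M=\Gamma(C-M)$.

For $\Gamma=\operatorname{diag}(1,0,0)$, the first row of $M$ moves along a segment to $z^\top$, and $\det M=1$ throughout. The sum of the principal $2\times2$ minors tends to $-1$, whereas it is positive for a positive stable matrix. So $M(t)$ is not positive stable at some finite time. By continuity, the same holds for $\Gamma=\operatorname{diag}(1,\delta,\delta)$ with small $\delta>0$, and for all nearby initial conditions.

## 7 Comparing the ODE and the online algorithm

We now return to (1), with the linear rule and bounded i.i.d. inputs. Let $\eta_{i,t}=\epsilon_t\pi_{i,t}$, where the $\epsilon_t\in(0,1]$ are deterministic. The vectors $\pi_t\in[0,1]^k$ are i.i.d., independent of the inputs, and have means $\gamma_i>0$. For example, a single randomly chosen neuron may learn at each step.

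**Theorem 5.** *Suppose $\lambda_k>\lambda_{k+1}$, and suppose the solution of (2) from $Z_0$, with the constant rates $\gamma_i$, converges to $\mathcal E_0$ with $M(t)$ positive stable for all $t$. For every $p>0$, there is $s>0$ such that the following holds. If $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2\le s$, then, with probability at least $1-p$, the iterates $Z_t$ started at $Z_0$ converge to the set $\mathcal E_0$ and every $M_t$ is positive stable.*

*Proof.* Let $H_t=\operatorname{diag}(\eta_{i,t})$. Since $W_tx_t=M_ty_t$, Lemma 3 has the exact discrete counterpart
$$D_{t+1}=(I-H_t)D_t(I-H_t)+(|x_t|^2-|y_t|^2)\,H_ty_ty_t^\top H_t.$$
The function $V$ is quadratic. Together with (10), this shows that for $Z_t\in\mathcal N$,
$$\mathbb E[U(Z_{t+1})\mid Z_0,\dots,Z_t]\le U(Z_t)-c'\epsilon_t\big(\|R_t\|^2+|D_t|_1\big)+c\epsilon_t^2.\tag{16}$$
Choose a compact neighborhood $\mathcal N'$ of $\mathcal E_0$ in the interior of $\mathcal N$, and let $u_0:=\inf_{\mathcal N\setminus\mathcal N'}U>0$. For small $s$, a step from $\mathcal N'$ lands in $\mathcal N$.

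Choose $T$ such that the ODE solution at time $T$ is in the interior of $\mathcal N'$ and has $U<pu_0/8$. Take a compact tube around its path on $[0,T]$ in which $M$ is positive stable. Until it leaves this tube, the algorithm is an Euler scheme perturbed by a martingale of variance $O(s)$. By Doob's inequality and Gronwall's inequality, it tracks the ODE on $[0,T]$ with an error that tends to zero in probability as $s\to0$.

Let $t_0$ be the first index with $\sum_{t<t_0}\epsilon_t\ge T$. For small $s$, with probability at least $1-p/2$, the iterates stay in the tube up to $t_0$, and $Z_{t_0}\in\mathcal N'$ with $U(Z_{t_0})\le pu_0/4$.

On this event, consider the process
$$U(Z_t)+c\sum_{j\ge t}\epsilon_j^2+c'\sum_{t_0\le j<t}\epsilon_j\big(\|R_j\|^2+|D_j|_1\big),\qquad t\ge t_0,$$
stopped on leaving $\mathcal N'$. By (16), it is a nonnegative supermartingale. The probability of leaving $\mathcal N'$ is therefore at most $p/4+cs/u_0$, which is at most $p/2$ for small $s$.

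If the iterates never leave, then almost surely $U(Z_t)$ converges and the last sum stays bounded. Since $\sum_t\epsilon_t=\infty$, a subsequence tends to $\mathcal E\cap\mathcal N=\mathcal E_0$. Hence $U(Z_t)\to0$, and $Z_t$ converges to $\mathcal E_0$. ∎

## 8 Instability for every other ratio of timescales

We prove the second assertion of Theorem 4. Let $\rho:=1/(2\tau)\ne1$ and $A=\operatorname{diag}(1,\epsilon,\epsilon^2,\epsilon^3)$, where $\epsilon>0$ is small.

**The eigenvalue equation.** At a point of $\mathcal E_0$, consider perturbations $\delta W=YF$ and $\delta M=N$. Then $\delta F=XF$, where $CX=Y-N$. The linearization of (5) preserves these perturbations, and
$$\dot Y=\Gamma(XC-Y),\qquad\dot N=\rho\Gamma(XC+CX^\top-N).$$
For $s>0$, define
$$P:=\Gamma(sI+\Gamma)^{-1},\qquad Q:=\rho\Gamma(sI+\rho\Gamma)^{-1},\qquad S:=Q-P,\qquad T:=I+Q+S.$$
These matrices are symmetric and commute. We have $T=I+2Q-P\succ0$, and
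$$S=(\rho-1)\,s\,\Gamma(sI+\Gamma)^{-1}(sI+\rho\Gamma)^{-1}$$
is definite, with the sign of $\rho-1$. Taking $Y=PXC$ and $N=Q(XC+CX^\top)$ shows that $s$ is an eigenvalue whenever
$$CX+SXC+QCX^\top=0\tag{17}$$
has a solution $X\ne0$.

Equation (17) is invariant under simultaneous orthogonal conjugation. As the equilibrium ranges over $\mathcal E_0$, the matrix $C$ ranges over all symmetric matrices with eigenvalues $(c_1,c_2,c_3)=(1,\epsilon,\epsilon^2)$. We may therefore take $C=\operatorname{diag}(c_1,c_2,c_3)$ and let $\Gamma$ be any symmetric positive definite matrix.

**The limit $\epsilon\to0$.** Substitute $X_{ij}=\Xi_{ij}/\max(c_i,c_j)$, and let $d_\epsilon(s)$ be the determinant of the left side of (17) as a linear map of $\Xi$. As $\epsilon\to0$, this map converges to
$$\Xi\mapsto\Xi^{\rm up}+S\,\Xi^{\rm low}+Q\,(\Xi^{\rm low})^\top,$$
where the upper and lower triangular parts both include the diagonal.

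Column $j$ of the image depends only on columns $1,\dots,j$ of $\Xi$. The limiting map is thus block triangular, with diagonal blocks
$$B_1=(Te_1,\,Se_2,\,Se_3),\qquad B_2=(e_1,\,Te_2,\,Se_3),\qquad B_3=(e_1,\,e_2,\,Te_3).$$
Now $\det B_1=(S^{-1}T)_{11}\det S>0$ and $\det B_3=T_{33}>0$. So $\lim_{\epsilon\to0}d_\epsilon(s)$ has the sign of
$$\det B_2=T_{22}S_{33}-T_{32}S_{23}.$$

**The choice of rates.** Let $u=(1,1,1)^\top/\sqrt3$ and $v=(-6,5,1)^\top/\sqrt{62}$, which are orthonormal. Let $\Gamma$ have eigenvalue $1/\delta$ on $u$, eigenvalue $1$ on $v$, and eigenvalue $\delta$ on their orthogonal complement.

At $s=1$, as $\delta\to0$, we have $S\to\alpha vv^\top$ and $T\to I+uu^\top+\alpha'vv^\top$, where $\alpha=(\rho-1)/(2+2\rho)$ and $\alpha'$ is a constant. The terms containing $\alpha'$ cancel in the determinant, and
$$\det B_2\to\alpha\big[(1+u_2^2)v_3^2-u_2u_3v_2v_3\big]=-\frac\alpha{186}.$$
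Fix $\delta$ so small that $\det B_2$ has the sign of $1-\rho$ at $s=1$.

As $s\to\infty$, we have $T\to I$ and $sS\to(\rho-1)\Gamma$. So $\det B_2$ has the sign of $\rho-1$ at some $s_1>1$. For small $\epsilon$, the continuous function $d_\epsilon$ therefore changes sign on $[1,s_1]$. Its zero is a positive eigenvalue of the Jacobian. ∎

## 9 Discussion

Equal feedforward and recurrent timescales appear in [1] as a simplifying assumption that may be biologically restrictive. Our results suggest a different reading. The assumption only has to hold within each neuron, and the neurons may then differ in their rates, schedules and Hebbian nonlinearities. Provided every neuron learns sufficiently often and $M^{-1}$ stays bounded, the weights approach equilibrium, because each neuron decreases a function of its own synapses up to a summable error. By Theorem 4, no other ratio of timescales keeps all principal subspace equilibria linearly stable under heterogeneous rates.

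The results have several limits. The neural dynamics are linear and the recurrent connectivity is all-to-all. Neural stability is guaranteed only in the settings of Theorem 3, and section 6.2 shows that it can fail elsewhere. The exponential convergence is asymptotic, and we give no bound on the duration of the transient. Theorem 4 exhibits unstable principal equilibria, but it does not exclude convergence to other principal equilibria.

Two questions remain open. The first is whether a local homeostatic mechanism can replace the input noise in Theorem 3(b) or the common signal in Theorem 3(c). The second is which equilibria are selected by nonlinear rules when the inputs are not Gaussian.

## Appendix A. Avoidance of non-principal equilibria

*Proof of Lemma 2.* We use an invariant cone argument, as in the standard proof of the stable manifold theorem, with a cone that works at all times.

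First consider the linearization from section 4.2. Split $\varphi_j=\xi_j+\zeta_j$ along the range and the kernel of $\omega_jI-C$. Let $\xi:=(\xi_j)$ and $\zeta:=((\zeta_j),X,\delta M)$, so that $(\xi,\zeta)$ are linear coordinates for the perturbation. The form $q$ depends only on $\xi$, and the norms of $\xi$ and $p:=(p_j)$ are comparable.

Let $E:=q(t+L)-q(t)$. By (7), (8) and the Cauchy–Schwarz inequality, $p$ varies by at most $c\sqrt E$ on $[t,t+L]$. By (3) and (8), each coordinate of $p$ is at most $\sqrt E$ in absolute value somewhere in this interval. Therefore $E\ge c|\xi(t)|^2$. Since $|q|\le c'|\xi|^2$, there are $\vartheta>1$ and $c_1>0$ such that
$$q(t+NL)\ge\vartheta^Nq(t)+c_1|\xi(t)|^2$$
for $N=1$ and all $t$. By iteration, this holds for every integer $N\ge1$.

If $\xi(t)=0$, then $p$ remains zero and the $\zeta_j$ remain constant. In that case, $\zeta$ grows at most linearly, by section 4.2. Hence, by linearity, every solution of the linearization satisfies
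$$|\zeta(t+NL)|^2\le c_2N^2|\zeta(t)|^2+b_N|\xi(t)|^2,$$
where $c_2$ does not depend on $N$ or $t$, and $b_N>0$ does not depend on $t$.

Fix $N$ with $\vartheta^N\ge c_2N^2+1$, and define the quadratic form
$$\mathcal Q:=q-\frac{c_1}{2b_N}|\zeta|^2.$$
Then, uniformly in $t$,
$$\mathcal Q(t+NL)\ge\vartheta^N\mathcal Q(t)+c\big(|\xi(t)|^2+|\zeta(t)|^2\big).\tag{18}$$

Now let $\mathcal B$ be a small closed ball around $Z_*$ in the coordinates $(F,M)$. The vector field (6) has the form $\sum_i\gamma_iH_i$, where each $H_i$ is continuously differentiable and vanishes at $Z_*$. The rates are uniformly bounded and Lipschitz on $\mathcal B$. So the difference $\delta(t)$ of two solutions in $\mathcal B$ satisfies the linearized equation up to an error $o(1)|\delta(t)|$, where $o(1)$ tends to zero with the radius of $\mathcal B$, uniformly in $t$.

By Gronwall's inequality and (18), if the radius is small enough, two solutions that stay in $\mathcal B$ satisfy
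$$\mathcal Q(\delta(t+NL))\ge\vartheta^N\mathcal Q(\delta(t)).$$
Their difference is bounded, so $\mathcal Q(\delta(t_0))\le0$.

Since $Z_*\notin\mathcal E_0$, there is a vector $e$ with $\mathcal Q(e)>0$. The set in the lemma is closed, and it meets each line parallel to $e$ in at most one point. By Fubini's theorem, it has measure zero. ∎

## Appendix B. Exponential convergence to a single equilibrium

*Proof of Lemma 5.* First consider the linear rule, and let $\Pi:=F^\top F$. The solution stays in a compact subset of $\mathcal D$, so (9) gives $\Pi^2-\Pi=O(\|D\|)$. Also
$$FA(I-\Pi)=R(I-\Pi)+M(I-FF^\top)F=O(\|R\|+\|D\|).$$
Multiplying on the left by $F^\top$ and subtracting the transpose gives $\Pi A-A\Pi=O(\|R\|+\|D\|)$.

Write $\Pi$ in blocks according to the distinct eigenvalues of $A$. Its off-diagonal blocks are $O(\|R\|+\|D\|)$. Its diagonal blocks $\Pi_\lambda$ therefore satisfy
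$$\Pi_\lambda^2-\Pi_\lambda=O(\|R\|^2+\|D\|),$$
so their eigenvalues are within $O(\|R\|^2+\|D\|)$ of $\{0,1\}$.

Since $\operatorname{Tr}C=\sum_\lambda\lambda\operatorname{Tr}\Pi_\lambda$, equation (15) shows that $V$ is within $O(\|R\|^2+\|D\|)$ of a fixed finite set. The limit $V_\infty$ belongs to this set, and for large $t$ it is the point nearest to $V(t)$. Hence
$$|V(t)-V_\infty|\le c\big(\|R(t)\|^2+e^{-t/L}\big).$$
Combining this with (13) and (14), we obtain a constant $c>1$ such that, for large $t$,
$$\mathcal I(t)\le c\big(\mathcal I(t)-\mathcal I(t+L)+e^{-t/L}\big).$$
Equivalently, $\mathcal I(t+L)\le(1-1/c)\,\mathcal I(t)+e^{-t/L}$. So $\mathcal I$ decays exponentially, and by (14) so does $R$. Thus $\dot Z$ decays exponentially, and the solution converges exponentially to a point.

Now consider general spectral rules. Along the solution, let $s_i$ solve $\dot s_i=\gamma_i(\kappa_i-s_i)$ with $s_i(0)=1$. Then $\min(1,a)\le s_i\le\max(1,b)$. The rows $(w_i,m_i)/s_i$ have the same filters as the original rows. Differentiating shows that they solve (2) with the linear rule and the rates $\gamma_i\kappa_i/s_i$. Viewed as functions of time alone, these rates are admissible.

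The rescaled solution is regular, so $F(t)$ converges exponentially by the first part. By (2) and (3), the rows of $W$ and $M$ are exponentially weighted averages of their initial values and the rows of $G(F)$ and $G(F)F^\top$. They therefore converge exponentially as well. The limit lies in $\mathcal E$ by Theorem 1. ∎

## Appendix C. Bounding the synaptic weights

*Proof of Lemma 6.* By Lemma 3, $D(t)\succeq0$. Let $d_i:=D_{ii}^{1/2}=d_i(0)e^{-\theta_i}$. The Cauchy–Schwarz inequality for the form $D$, together with (9), gives
$$|(M^{-1}D)_{ii}|\le(M^{-1}DM^{-\top})_{ii}^{1/2}\,d_i\le|f_i|\,d_i.$$
Next, $|f_i|\le|f_i-h_i|+|h_i|$, and $|h_i|\le|w_i|/\mu\le(V_i+c_0)/\mu$ by (11). Lemma 4 and Young's inequality now yield
$$\dot V_i\le-\frac\mu2\gamma_i|f_i-h_i|^2+\frac{\gamma_id_i^2}{2\mu}+\frac{\gamma_id_i}\mu(V_i+c_0).$$
Whatever the rates, $\int\gamma_id_i\,dt\le d_i(0)$ and $\int\gamma_id_i^2\,dt\le d_i(0)^2/2$. Gronwall's inequality and (11) give the stated bound on the weights. Integrating once more gives $\int\gamma_i|r_i|^2\,dt<\infty$.

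Now suppose the rules are spectral, the rates are uninterrupted and $T_{\max}=\infty$. Then $D(t)\to0$, and both $R$ and $\dot W$ are square integrable. So there are times $t'\in[t,t+1]$ such that $R(t')\to0$ and $W(t')-W(t)\to0$ as $t\to\infty$.

We have $W=KFA-R$ and $FF^\top\succeq I$. Hence the $k$th singular value of $W(t')$ is at least $a\lambda_n-o(1)$, and the same holds for $W(t)$. Finally, $MM^\top=WW^\top-D$ gives
$$\limsup_{t\to\infty}\|M(t)^{-1}\|\le\frac1{a\lambda_n}.$$
Thus the solution is regular. ∎
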